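# The Critical Stock Level for Estimating Average Demand from Censored Poisson Sales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a retailer can estimate *average* demand across $N$ stores and $T\asymp N$ periods when sales are censored at a stock of $C$ units. We use the model of Amjad and Shah: demand is Poisson, with a mean that is a Lipschitz function of $d$-dimensional latent features of the store and the period. Each sale is recorded with a known constant probability. Under an incoherence-type condition on differences between stores, we show that the minimax absolute error is $N^{-\beta+o(1)}$, where

$$\beta=\min\Big\{1,\ \frac{3(C+1)}{2(d+2)},\ \frac{C+1}{d}\Big\}.$$

Stock therefore changes the exponent, and a finite stock attains the exponent of uncensored data. This critical stock is $d$ for $d\le3$ and $d-1$ for $d\ge4$. Under the same condition, a polynomial-time estimator attains $\beta$ whenever $C\ge3$ or $d\ge4$. Without the condition, the exponent is still $\beta$ when $C=1$ or $C\ge d$, and is within $(C-1)/d^2$ of $\beta$ otherwise. The critical stock is then $d$ for $d\le3$, and either $d-1$ or $d$ for $d\ge4$.

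**Additional Key Words and Phrases:** Censored demand; Lost sales; Latent variable models; Minimax rates

## 1 INTRODUCTION

### 1.1 Background

Suppose a chain puts three snow shovels on the shelf at each store every week. At the end of the season it wants to know how many shovels its customers came to buy. That number determines the sales it lost to stock-outs. The sales records do not contain it, because a store that sold three shovels may have turned customers away.

Amjad and Shah [2] showed how to undo such censoring by pooling stores and periods. They estimate the matrix of mean demands consistently, even with a single unit on the shelf. In their error bound, the stock level enters only through constants.

For the average demand, the picture is different. Without censoring, the sample mean has error of order $1/\sqrt{NT}$ and no structure is needed. With censoring, the correction is nonlinear, so the errors in individual entries need not cancel. We ask how much accuracy is lost, and how many units on the shelf it takes to get it back.

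### 1.2 Setup and Contributions

The demand $Y_{ij}$ at store $i\le N$ in period $j\le T$ is Poisson with mean $\lambda_{ij}=h(\theta_i,\rho_j)$. The Lipschitz function $h$ and the features $\theta_i,\rho_j\in[0,1]^d$ are unknown. The sale $X_{ij}=\min(Y_{ij},C)$ is observed with a known constant probability $p$, and $T$ is comparable to $N$. We wish to estimate

$$\bar\lambda=\frac1{NT}\sum_{i,j}\lambda_{ij}.$$

Put

$$q=C+1,\qquad \alpha=\min\Big\{\frac{3}{2d+4},\frac1d\Big\},\qquad \beta=\min\{1,q\alpha\}. \tag{1}$$

Our main result, Theorem 4.4, shows that the minimax error is $N^{-\beta+o(1)}$ over *regular* matrices, in which the difference between two stores is not concentrated on a few periods. Each unit of stock gains a factor $N^{-\alpha}$, until the uncensored rate $1/N$ is reached.

For all Lipschitz matrices, regular or not, we attain the exponent

$$\beta_0=\min\Big\{1,\ 2\alpha+\frac{(C-1)(1-\alpha)}d\Big\}. \tag{2}$$

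This equals $\beta$ when $C=1$ or $C\ge d$. In particular, $d$ units always suffice for the uncensored exponent, and $d-2$ units never do.

Over regular matrices, a polynomial-time version of the estimator attains

$$\beta_1=\min\{1,\ q/4,\ q/d\}, \tag{3}$$

which equals $\beta$ when $C\ge3$ or $d\ge4$.

When $C=1$ the problem is of second order, like the estimation of a noise variance, and we include it for completeness. The contribution of this paper is the dependence on $C$.

### 1.3 Summary of the Argument

A sale takes $C+1$ values. Near any demand level, it therefore reveals $C$ powers of the deviation from that level and hides the next one. We correct for the hidden part using sales at *peer* stores in the same period. The remaining bias is the $(C+1)$-th power of the difference between peers.

Peers can be found at distance about $N^{-\alpha}$. Because the bias is a high power, we must also bound the number of badly matched stores at every coarser scale.

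For the lower bound, we construct two distributions of demand levels, of width $\varepsilon\asymp N^{-\alpha}$, that give the same law of sales but have means $\varepsilon^{C+1}$ apart. We arrange them into Lipschitz matrices whose structure cannot be detected.

### 1.4 Notations

We write $[n]=\{1,\dots,n\}$, and $\lambda_i$ for row $i$ of $\Lambda=[\lambda_{ij}]$. For $J\subseteq[T]$, let $\|v\|_{J,r}^r=|J|^{-1}\sum_{j\in J}|v_j|^r$, and let $\|v\|_r=\|v\|_{[T],r}$. The law of $\min(\mathrm{Poisson}(\lambda),C)$ is $P_\lambda$, and its mean is $f(\lambda,C)$.

The letters $K$ and $c$ denote positive constants that do not depend on $N$, $T$ or $\Lambda$. The algorithm has a fixed parameter $\tau\in(0,1/2)$, and $b=\lceil N^\tau\rceil$. We write $A\lesssim B$ if $A\le Kb^{K_0}B$, where $K$ may depend on $\tau$ but $K_0$ depends only on $C$ and $d$. This absorbs logarithms. Throughout, $N$ is sufficiently large.

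### 1.5 Organization

Section 2 reviews earlier work. Section 3 gives the algorithm, Section 4 states the results, and Section 5 proves them. Section 6 discusses what remains open.

## 2 RELATED WORK

### 2.1 (Censored) Demand estimation

Estimating a Poisson mean from censored sales goes back at least to Conrad [8]. Hssaine and Sinclair [14] and Kumar and Mouchtaki [15] quantify how past stock levels limit a newsvendor who has repeated samples from one unknown distribution. We keep the Poisson family, but every sample has its own unknown mean, as in [2]. Averaging the estimates of [2] gives the guarantee $N^{-1/(2d+4)}$ for $\bar\lambda$, whatever the stock.

### 2.2 Matrix completion and estimation

The algorithm of [2] rests on singular value thresholding [7]. For Lipschitz models, Xu [21] improved its root mean squared error to $N^{-1/(d+2)}$. Least squares over block models [11] gives $N^{-1/(d+1)}$ up to logarithms. Our resolution $N^{-\alpha}$ is finer than both when $d\ge2$. This is possible because we only need to know *which* stores are alike, not what their demand is.

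Finding similar rows from inner products is an idea of Zhang, Levina and Zhu [22]. Selecting a candidate by tests against all competitors follows Birgé [4].

### 2.3 Averages of many nuisance parameters

First-order bias corrections in latent factor panels are developed in [1, 9, 10]. The work closest to ours concerns higher-order orthogonal scores, due to Mackey, Syrgkanis and Zadik [16] and, for likelihood models with fixed effects, to Bonhomme, Jochmans and Weidner [5]. The latter note that discrete outcomes limit the attainable order. Our Lemma 5.1 is an explicit instance of their construction.

Such a score alone leaves the $(C+1)$-th power of the error of a preliminary estimate. An error of $N^{-1/(d+1)}$ in every entry would give the exponent $(C+1)/(d+1)$, which is strictly below both $\beta$ and $\beta_0$ whenever $C<d$.

Our further corrections are products of independent residuals, in the spirit of higher-order influence functions [18] and difference-based variance estimation [20]. The lower bound combines moment matching [6, 20] with a second moment calculation for hidden clusters, as in [3]. It uses the orthogonal expansion that Han and Niles-Weed [12] apply to permutation mixtures. We know of no earlier minimax rate in this model that depends on the stock level.

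## 3 ALGORITHM

We estimate the more general average

$$\Psi=\frac1{NT}\sum_{i,j}u_{ij}(\lambda_{ij}),$$

where the $u_{ij}$ are known, nonrandom members of a fixed finite family of infinitely differentiable functions on $\mathbb R$. The choice $u_{ij}(\lambda)=\lambda$ gives $\bar\lambda$.

Let $Z_{ij}=1/p$ if $X_{ij}$ is observed and equals $0$, and let $Z_{ij}=0$ otherwise. Its mean is $w_{ij}=e^{-\lambda_{ij}}$. Split the periods into $J$ and $J^c$ by independent fair coins. Step 1 uses the periods in $J$, and Step 2 produces an estimate $\hat u_{ij}$ for each $j\in J^c$. We then exchange the two halves and output the average $\hat\Psi$ of all the $\hat u_{ij}$.

**Step 1. Obtaining peers.** This step gives each store $i$ a set $\mathcal P(i)$ of $b$ other stores, with no store in more than $2b$ sets. It has two versions.

*Flow version.* Let $S_{il}=|J|^{-1}\sum_{j\in J}Z_{ij}Z_{lj}$. Maximize $\sum_i\sum_{l\in\mathcal P(i)}S_{il}$, subject to every store having $b$ peers and being a peer of $b$ stores. This is a minimum-cost flow problem.

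*Search version.* The *scales* are $t=1,\frac12,\dots,2^{-\lceil\log_2N\rceil}$. At scale $t$, partition $[0,1]^d$ into $k_t=t^{-d}$ dyadic cubes.

1. A *candidate* $\pi$ places every store, and every period of $J$, in a cube of the finest scale. At scale $t$ it divides the stores into at most $k_t$ *classes*, and likewise the periods. It thus divides $[N]\times J$ into at most $k_t^2$ *blocks*.

2. For each candidate, list the stores so that every class, at every scale, is consecutive. Cut the list into *groups* of between $b+1$ and $2b+1$ stores. A group is *$t$-pure* if it lies in one class at scale $t$. All but at most $k_t$ groups are $t$-pure. A *strip* is a set $G\times\{j\}$, with $G$ a group and $j\in J$.

3. The *test sets* of $\pi$ at scale $t$ are of two kinds, each with an allowance $\eta$.
   - The first kind is $F=I\times J$, where $I$ is a union of $t$-pure groups. Here $\eta=k_t\sqrt N+N$.
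   - For the second kind, take a matrix $A$ with entries in $t\mathbb Z\cap[0,1]$ that is constant on the scale-$t$ blocks of some candidate. Let $F$ be the union of the strips of $t$-pure groups on which $\max A-\min A\ge bt$. Here $\eta=k_t^2+N$.

4. For any candidate $\pi'$, define
$$Q(\pi',t,F)=\sum_B\frac1{|B\cap F|-1}\sum_{\substack{a,a'\in B\cap F\\a\ne a'}}Z_aZ_{a'},$$
where $B$ runs over the scale-$t$ blocks of $\pi'$ with $|B\cap F|\ge2$.

5. Accept $\pi$ if, for every scale $t$, every test set $F$ of $\pi$ at that scale, and every candidate $\pi'$,
$$Q(\pi',t,F)-Q(\pi,t,F)\le(t^2|F|+\eta)\log^2N. \tag{4}$$

6. Take an accepted candidate, or any candidate if none is accepted. Let $\mathcal P(i)$ consist of $b$ other members of the group of $i$.

**Step 2. Obtaining $\hat u_{ij}$.** Put $y(\lambda,\mu)=1-e^{\mu-\lambda}$. By Lemma 5.1 below, every smooth $u(\lambda,\mu)$ can be written as

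$$u(\lambda,\mu)=\sum_{x=0}^Cg^u_x(\mu)P_\lambda(x)+y(\lambda,\mu)^q\,u^\sharp(\lambda,\mu), \tag{5}$$

with $g_x^u$ and $u^\sharp$ smooth. Write $\hat y_a=1-e^\mu\mathbf 1\{x_a=0\}$. Define $U_{u,0}=0$ and, recursively,

$$\begin{aligned}U_{u,M}(\mu;x_0,\dots,x_{qM})=g^u_{x_0}(\mu)-\sum_{\emptyset\ne S\subseteq[q]}&(-1)^{|S|}\Big(\prod_{a\in S}\hat y_a\Big)\\&\times U_{y^{q-|S|}u^\sharp,\,M-1}(\mu;x_0,x_{q+1},\dots,x_{qM}).\end{aligned}\tag{6}$$

Fix $M=\max\{q,\lceil2/\tau\rceil\}$. For each $i$ and each $j\in J^c$:

1. Set aside the first $qM$ peers $l_1,\dots,l_{qM}$ of $i$.
2. Average $Z_{lj}$ over the other peers $l$. Clip the result to $[e^{-\lambda^*},1]$, where $\lambda^*$ bounds the mean demands, and let $\mu$ be minus its logarithm.
3. If the sales in period $j$ at $i,l_1,\dots,l_{qM}$ are all observed, set
$$\hat u_{ij}=p^{-(qM+1)}\,U_{u_{ij},M}(\mu;X_{ij},X_{l_1j},\dots,X_{l_{qM}j}).$$
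Otherwise set $\hat u_{ij}=0$.

Since $M$ is a constant, the recursion has constant size. With the flow version, the algorithm uses polynomially many arithmetic operations and evaluations of fixed functions.

## 4 MAIN RESULT

### 4.1 Operating assumptions

Fix integers $C,d\ge1$ and constants $L,\lambda^*>0$, $R\ge1$ and $p\in(0,1]$. Assume $N\le T\le RN$.

Let $\mathcal H$ be the set of matrices $\lambda_{ij}=h(\theta_i,\rho_j)$, where the features are arbitrary points of $[0,1]^d$ and $h:[0,1]^{2d}\to[0,\lambda^*]$ is $L$-Lipschitz in the maximum norm. The demands $Y_{ij}\sim\mathrm{Poisson}(\lambda_{ij})$ are independent. Each $X_{ij}=\min(Y_{ij},C)$ is observed with probability $p$, independently of everything else. The algorithm knows $C$, $p$ and $\lambda^*$, and the search version also knows $d$.

Let $\mathcal H_\kappa\subseteq\mathcal H$ be the set of *regular* matrices, those for which

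$$\|\lambda_i-\lambda_l\|_q\le\kappa\,\|\lambda_i-\lambda_l\|_2\qquad\text{for all stores }i,l. \tag{7}$$

We fix any constant $\kappa\ge6(C+2)\sqrt R$.

Condition (7) is automatic when $C=1$. It holds with $\kappa=L/c$ if demand identifies the store features, in the sense that $\|\lambda_i-\lambda_l\|_2\ge c\|\theta_i-\theta_l\|_\infty$. It also holds, with a suitable constant, for incoherent matrices of bounded rank.

For a class $\mathcal F$ of matrices, define the minimax error over all estimators by

$$\mathrm{Err}(\mathcal F)=\inf_{\hat\lambda}\sup_{\Lambda\in\mathcal F}\mathbb E|\hat\lambda-\bar\lambda|.$$

### 4.2 Statement of main result

*Error in Step 1.* We measure the quality of the peers by

$$\mathcal M=\frac1N\sum_i\sum_{l\in\mathcal P(i)}\|\lambda_i-\lambda_l\|_q^q.$$

**Lemma 4.1.** *The search version satisfies $\mathbb E\mathcal M\lesssim N^{-\beta}$ on $\mathcal H_\kappa$, and $\mathbb E\mathcal M\lesssim N^{-\beta_0}$ on $\mathcal H$. The flow version satisfies $\mathbb E\mathcal M\lesssim N^{-\beta_1}$ on $\mathcal H_\kappa$.*

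*Error in Step 2.*

**Lemma 4.2.** *On $\mathcal H$, either version satisfies $\mathbb E|\hat\Psi-\Psi|\lesssim\mathbb E\mathcal M+N^{-1}$.*

*Error of any estimator.*

**Lemma 4.3.** $\mathrm{Err}(\mathcal H_\kappa)\ge cN^{-\beta}$.

*Putting It Together.*

**Theorem 4.4.** *Under the assumptions of Section 4.1, with $\beta,\beta_0,\beta_1$ as in (1)–(3), the following hold as $N\to\infty$.*

*(a) Over regular matrices,*
$$cN^{-\beta}\le\mathrm{Err}(\mathcal H_\kappa)\le N^{-\beta+o(1)}.$$

*(b) Over all Lipschitz matrices,*
$$cN^{-\beta}\le\mathrm{Err}(\mathcal H)\le N^{-\beta_0+o(1)}.$$
*Here $0\le\beta-\beta_0\le(C-1)/d^2$, and $\beta_0=\beta=1$ when $C\ge d$.*

*(c) For every $\delta>0$, a polynomial-time estimator has expected error $O(N^{-\beta_1+\delta})$ uniformly on $\mathcal H_\kappa$. If $C\ge3$ or $d\ge4$, then $\beta_1=\beta$.*

*The upper bounds also hold for every average $\Psi$ of Section 3.*

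### 4.3 Implications

The exponent $\beta$ over regular matrices begins as follows.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d=6$ |
|---|---|---|---|---|---|---|
| $C=1$ | 1 | 3/4 | 3/5 | 1/2 | 2/5 | 1/3 |
| $C=2$ | 1 | 1 | 9/10 | 3/4 | 3/5 | 1/2 |
| $C=3$ | 1 | 1 | 1 | 1 | 4/5 | 2/3 |
| $C=4$ | 1 | 1 | 1 | 1 | 1 | 5/6 |

Call the least $C$ with minimax error $N^{-1+o(1)}$ the *critical stock*. Over regular matrices it is $d$ for $d\le3$ and $d-1$ for $d\ge4$. Over all of $\mathcal H$ it is $d$ for $d\le3$, and $d-1$ or $d$ for $d\ge4$.

These values do not involve the size of demand. A shelf holding $d$ units may sell out in almost every period and still give the uncensored exponent. The bound $\lambda^*$ affects only the constants in our error bounds.

Average lost sales obey the same bounds, since average expected sales can be estimated directly with error $O(1/N)$. Taking $u_{ij}=f(\cdot,C'_{ij})$ gives the same upper bounds for the expected sales of any fixed, bounded stocking plan $C'$. The plan may stock more than was ever stocked in the data.

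Finally, the upper bounds need only a floor on inventory. If every stock level is at least $C$, then truncating each sale at $C$ gives $\min(Y_{ij},C)$. Above that floor, the stock levels may be unrecorded and may depend on past sales in any way.

## 5 PROVING THE RESULT

### 5.1 Preliminaries

#### 5.1.1 What one sale reveals

Let $\mathcal S$ be the span of the functions $\lambda\mapsto P_\lambda(x)$, $0\le x\le C$, extended analytically to $\mathbb R$. It is spanned by $1$ and $\lambda^xe^{-\lambda}$ for $x<C$. It is therefore the solution space of the differential equation $\partial(\partial+1)^Cs=0$, which has order $q$.

Consequently, $\mathcal S$ is translation invariant and has a basis $s_0=1,s_1,\dots,s_C$ with $s_r(\delta)=\delta^r+O(\delta^q)$. Expected lost sales satisfy

$$\delta-f(\delta,C)=\delta^q/q!+O(\delta^{q+1}), \tag{8}$$

so $s_1=f(\cdot,C)$.

**Lemma 5.1.** *Every smooth $u$ on $\mathbb R^2$ has a representation (5).*

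*Proof.* Let
$$\tilde u(\lambda,\mu)=\sum_{r=0}^C\frac{\partial_\lambda^ru(\mu,\mu)}{r!}\,s_r(\lambda-\mu).$$
As a function of $\lambda$, it lies in $\mathcal S$, with coefficients that are smooth in $\mu$. The $\lambda$-derivatives of $u-\tilde u$ of orders $0,\dots,C$ vanish at $\lambda=\mu$. By Taylor's formula, $u-\tilde u$ is $(\lambda-\mu)^q$ times a smooth function. The ratio $y/(\lambda-\mu)$ is smooth and never zero, which gives (5). ∎

#### 5.1.2 What one sale hides

Let $\lambda^\circ=\lambda^*/2$.

**Lemma 5.2.** *There is $c>0$ such that, for all small $\varepsilon>0$, there are maps $g^0,g^1:[q]\to\mathbb R$ with $|g^\iota(a)-\lambda^\circ-a\varepsilon|\le\varepsilon/4$ for all $\iota,a$, and*

$$\sum_aP_{g^0(a)}=\sum_aP_{g^1(a)},\qquad\sum_a\big(g^1(a)-g^0(a)\big)=c\varepsilon^q.$$

*Proof.* Put $s_q(\delta)=q!\,(\delta-s_1(\delta))$. For $r\in[q]$ and $x\in\mathbb R^q$, let
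$$\Phi_r(x,\varepsilon)=\varepsilon^{-r}\sum_as_r(\varepsilon x_a).$$
By (8) and the definition of $s_r$, this extends smoothly to $\varepsilon=0$, where it equals $\sum_ax_a^r$. At $x^0=(1,\dots,q)$ and $\varepsilon=0$, the Jacobian in $x$ is an invertible multiple of a Vandermonde matrix.

By the implicit function theorem, for a small fixed $c'>0$ and all small $\varepsilon$, the equation
$$\Phi(x^1,\varepsilon)=\Phi(x^0,\varepsilon)+(0,\dots,0,c')$$
has a solution with $\|x^1-x^0\|_\infty\le1/4$. Set $g^\iota(a)=\lambda^\circ+\varepsilon x_a^\iota$. The first $C$ equations show that every function in $\mathcal S$ has the same sum over both sets of points. Since $\delta=s_1(\delta)+s_q(\delta)/q!$, the sums of the points differ by $c'\varepsilon^q/q!$. ∎

#### 5.1.3 What peers add

**Lemma 5.3.** *Fix a smooth $u$ and $M\ge0$. Let $\mu,\ell_0,\dots,\ell_{qM}\in[0,\lambda^*]$, and let $X_a\sim P_{\ell_a}$ be independent. Put $\Delta=\max_a|\ell_a-\ell_0|$ and $\delta=\max_a|\ell_a-\mu|$. Then $|U_{u,M}|\le K$, and*

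$$\big|\mathbb E\,U_{u,M}(\mu;X_0,\dots,X_{qM})-u(\ell_0,\mu)\big|\le K(\Delta^q+\delta^M).$$

*Proof.* Boundedness follows from (6). For the bias, we use induction on $M$, for all $u$ at once. When $M=0$ we have $\delta^M=1$, and the claim holds because $u$ is bounded on $[0,\lambda^*]^2$.

Let $y_a=y(\ell_a,\mu)=\mathbb E\hat y_a$. Expanding $\prod_{a\in[q]}(y_0-y_a)$ and using (5) gives

$$u(\ell_0,\mu)=\mathbb E\,g^u_{X_0}(\mu)+u^\sharp\prod_{a\in[q]}(y_0-y_a)-\sum_{S\ne\emptyset}(-1)^{|S|}\Big(\prod_{a\in S}y_a\Big)y_0^{q-|S|}u^\sharp,$$

where $u^\sharp$ is evaluated at $(\ell_0,\mu)$. The middle term is at most $K\Delta^q$ in absolute value.

In (6), the factors $\hat y_a$ are independent of each other and of the inner statistic. By induction, the inner statistic has mean within $K(\Delta^q+\delta^{M-1})$ of $y_0^{q-|S|}u^\sharp$. Since $S$ is nonempty, $|\prod_{a\in S}y_a|\le K\delta$. The claim follows. ∎

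#### 5.1.4 Summing over scales

Fix $r\ge2$. Suppose that, in a collection of numbers $\omega\in[0,K]$, at most $\phi(t)$ exceed $Bt$ at each scale $t\ge t_*$. Here $1/N\le t_*\le1$, $c\le B\le Kb$, and $\phi$ is a sum of powers of $t$ with nonnegative coefficients. Then

$$\sum_{\omega>2Bt_*}\omega^r\lesssim t_*^r\phi(t_*)+\phi(1). \tag{9}$$

Indeed, sorting the numbers into dyadic ranges bounds the sum by $KB^r\sum_{t\ge t_*}t^r\phi(t)$. There are $O(\log N)$ scales, and each power of $t$ is largest at an endpoint.

#### 5.1.5 From half of the periods to all of them

**Lemma 5.4.** *With probability $1-O(1/N)$ over the split, $|J|\ge T/4$, and every difference $v=\lambda_i-\lambda_l$ satisfies*

$$\|v\|_r^r\lesssim\|v\|_{J,r}^r+N^{-r/d}+N^{-1},\qquad r\in\{2,q\}.$$

*Proof.* List the periods so that those with features in any one dyadic cube are consecutive, at every scale. Cut the list into windows of between $b+1$ and $2b+1$ periods. With the stated probability, $|J|\ge T/4$ and every window meets $J$.

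Map each period $j$ to some $j'\in J$ in its window. Each $j'$ is used at most $3b$ times, and
$$|v_j|\le|v_{j'}|+2L\|\rho_j-\rho_{j'}\|_\infty.$$
At most $k_t$ windows meet more than one cube of scale $t$. Hence at most $3bt^{-d}$ periods have $\|\rho_j-\rho_{j'}\|_\infty>t$. By (9) with $t_*=N^{-1/d}$, we get $\sum_j\|\rho_j-\rho_{j'}\|_\infty^r\lesssim N^{1-r/d}+1$. ∎

### 5.2 Key Enablers

We use two standard inequalities.

- *Hanson–Wright* [19]. Let $\xi$ have independent centered entries bounded by a constant, and let $H$ have zero diagonal. With probability at least $1-2e^{-x}$, we have $|\xi^\top H\xi|\le K(\|H\|_F\sqrt x+\|H\|_{\rm op}x)$.
- *Bonami* [17, Theorem 9.21]. A polynomial of degree $a$ in independent uniform signs has $L^r$ norm at most $(r-1)^{a/2}$ times its $L^2$ norm, for $r\ge2$.

#### 5.2.1 Accepted candidates have few bad groups

For a group $G$ of the chosen candidate, let
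$$\omega_{Gj}=\max_{i,l\in G}|w_{ij}-w_{lj}|,\qquad\omega_G^2=\frac1{|J|}\sum_{j\in J}\omega_{Gj}^2.$$

**Lemma 5.5.** *Let $\Lambda\in\mathcal H$, and fix $J$ with $|J|\ge T/4$. With probability $1-O(1/N)$, at every scale $t$,*

$$\#\{G:\omega_G>bt\}\le2t^{-d}+N^{-1/2}t^{-d-2}+t^{-2}, \tag{10}$$

$$\#\{(G,j):\omega_{Gj}>2bt\}\le Tt^{-d}+t^{-2d-2}+Nt^{-2}. \tag{11}$$

*Proof.* *Concentration.* Fix $\pi'$, $t$ and $F$, and regard $Z$, $w$ and $\xi=Z-w$ as vectors indexed by $F$. Then $Q(\pi',t,F)=Z^\top HZ$, where $H$ has zero diagonal, $\|H\|_{\rm op}\le1$ and $\|H\|_F^2\le2k_t^2$. Put
$$D(\pi')=w^\top(I-H)w\ge0.$$
A block that meets $F$ in $n\ge2$ cells contributes $n/(n-1)$ times the sum of squared deviations of $w$ on those cells. A block that meets $F$ in one cell contributes at most $1$.

With $Q_0=w^\top w+2w^\top\xi$, which does not depend on $\pi'$,
$$Q(\pi',t,F)=Q_0-D(\pi')-2\xi^\top(I-H)w+\xi^\top H\xi.$$
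The squared Euclidean length of $(I-H)w$ is at most $2D(\pi')$. By the Hoeffding [13] and Hanson–Wright inequalities, with probability at least $1-4e^{-x}$, the last two terms together are at most $\frac12D(\pi')+K(k_t\sqrt x+x)$ in absolute value.

There are at most $e^{KN\log N}$ candidates. At scale $t$, each has at most $2^N$ test sets of the first kind and at most $e^{K(N+k_t^2)\log N}$ of the second. Take $x=KN\log N$ and $x=K(N+k_t^2)\log N$, respectively. By a union bound, with probability $1-O(1/N)$,

$$|Q(\pi',t,F)-Q_0+D(\pi')|\le\tfrac12D(\pi')+K\eta\log N \tag{12}$$

for all $\pi'$, all $t$, and all test sets $F$ of all candidates. We work on this event.

*The true candidate is accepted.* Let $\pi^*$ place the stores and periods according to their true features. On each of its scale-$t$ blocks, $w$ varies by at most $Lt$. Hence
$$D(\pi^*)\le2L^2t^2|F|+\nu,$$
where $\nu\le k_t^2$ counts the blocks of $\pi^*$ that meet $F$ in exactly one cell. The test sets of $\pi^*$ itself have $\nu=0$. So (12) implies (4) for $\pi^*$.

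*Any accepted candidate.* Let $\pi$ be accepted, and let $F$ be one of its test sets. Taking $\pi'=\pi^*$ in (4) and using (12) bounds $D(\pi)$ from above. Each strip in $F$ lies within one block of $\pi$, and splitting a block can only reduce the sum of squared deviations. Therefore

$$\tfrac12\sum_{G\times\{j\}\subseteq F}\omega_{Gj}^2\le D(\pi)\le K(t^2|F|+\eta)\log^2N+3\nu. \tag{13}$$

*Proof of (10).* Start with the $t$-pure groups that have $\omega_G>bt$. While some class of $\pi^*$ contains exactly one store from these groups, discard the group of that store. Each discard empties a class permanently, so there are at most $k_t$ discards.

The remaining $g$ groups form a test set of the first kind with $\nu=0$. By (13),
$$\tfrac12g|J|b^2t^2\le K(3bg|J|t^2+\eta)\log^2N.$$
Since $b/\log^2N\to\infty$, we get $g\le\eta/(Nt^2)$. Adding the discarded and impure groups gives (10).

*Proof of (11).* Choose $A$ as in Step 1, constant on the blocks of $\pi^*$, with $|A-w|\le(L+1)t$ entrywise. Its test set $F$ contains every strip of a $t$-pure group with $\omega_{Gj}>2bt$. Moreover, every strip in $F$ has $\omega_{Gj}\ge bt/2$.

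Suppose $F$ has $g$ strips. Since $\nu\le\eta$, (13) gives
$$gb^2t^2/8\le K(3bgt^2+\eta)\log^2N,$$
so $g\le\eta/t^2$. The impure groups have at most $Tk_t$ strips. ∎

#### 5.2.2 Weak classes are invisible

For $j\in[\ell]$ and $s\in\mathbb Z_q$, let $V_{j,s}$ be a law on a finite set, with $\chi^2(V_{j,s}\|V_{j,s'})\le\gamma$ for all $j,s,s'$. Put $\bar V_j=q^{-1}\sum_sV_{j,s}$.

Let $n=km$, and let $z:[n]\to[k]$ be a uniformly random assignment of $n$ items to $k$ classes of size $m$. Independently, draw $B\in\mathbb Z_q^{k\times\ell}$ and $\sigma\in\mathbb Z_q^n$ uniformly. Given these, generate an $n\times\ell$ array with independent entries, where entry $(i,j)$ has law $V_{j,\,B_{z_ij}+\sigma_i}$.

**Lemma 5.6.** *If $\vartheta=m\ell\gamma^2\le10^{-4}$, then the law of this array is within total variation distance $1/100$ of the law with independent entries $\bar V_j$.*

*Proof.* *One class.* Suppose the class of an item has row $\mathbf a$ of $B$. After averaging over its shift, the item has density $1+\psi_{\mathbf a}$ with respect to $\bigotimes_j\bar V_j$. Each $\psi_{\mathbf a}$ has mean zero, and $\mathbb E_{\mathbf a}\psi_{\mathbf a}=0$. Define $c_r\ge0$ by
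$$c_r^2=\big\|\mathbb E_{\mathbf a}\psi_{\mathbf a}^{\otimes r}\big\|_{L^2}^2=\mathbb E_{\mathbf a,\mathbf a'}\langle\psi_{\mathbf a},\psi_{\mathbf a'}\rangle^r,$$
with $\mathbf a,\mathbf a'$ independent and uniform. Then $c_0=1$ and $c_1=0$.

Let $\Gamma_j(s,s')=\sum_xV_{j,s}(x)V_{j,s'}(x)/\bar V_j(x)-1$. It averages to zero in each argument. Convexity of $\chi^2$ and the Cauchy–Schwarz inequality give $|\Gamma_j|\le\gamma$.

For shifts $s,s'$, write $\xi_j=\Gamma_j(\mathbf a_j+s,\mathbf a_j'+s')$. Then
$$\langle\psi_{\mathbf a},\psi_{\mathbf a'}\rangle=\mathbb E_{s,s'}\prod_j(1+\xi_j)-1=\mathbb E_{s,s'}\sum_{a\ge2}e_a(\xi),$$
where $e_a$ is the elementary symmetric polynomial of degree $a$. The linear term vanishes on averaging over the shifts.

For fixed shifts, the $\xi_j$ are independent, centered and bounded by $\gamma$. Each is the conditional mean of $\gamma$ times a uniform sign, and $e_a$ is multilinear. The Jensen and Bonami inequalities therefore give $\|e_a(\xi)\|_{L^r}\le(r\ell\gamma^2)^{a/2}$. Summing over $a\ge2$ gives

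$$c_r^2\le(2r\vartheta/m)^r,\qquad2\le r\le m. \tag{14}$$

*All classes.* Given $z$, expand the likelihood ratio $\mathbb E_B\prod_i(1+\psi_{B_{z_i}})$ as a sum over subsets $I\subseteq[n]$. The term for $I$ depends only on the items in $I$ and is centered in each of them. So terms for different subsets are orthogonal, even after averaging over $z$. Given $z$, the norm of the term for $I$ is $\prod_{a\in[k]}c_{|I\cap z^{-1}(a)|}$.

When $|I|=v$, the mean of this norm over $z$ is $A_v/\binom nv$, where $A_v$ is the coefficient of $x^v$ in $W(x)^k$ and
$$W(x)=\sum_{r=0}^m\binom mrc_rx^r.$$
By the triangle inequality, the $\chi^2$ divergence between the two laws is at most $\sum_{v=2}^nA_v^2/\binom nv$.

For $x>0$, put $\zeta=2e^2m\vartheta x^2$. By (14) and $\binom mr\le(em/r)^r$,
$$W(x)\le1+\sum_{r\ge2}(\zeta/r)^{r/2}\le1+2(e^\zeta-1)\le e^{2\zeta}.$$
For the middle inequality, the term with $r=2a$ is at most $\zeta^a/a!$. The term with $r=2a+1$ is at most the average of $\zeta^a/a!$ and $\zeta^{a+1}/(a+1)!$.

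Hence $A_v\le x^{-v}\exp(4e^2n\vartheta x^2)$. Choosing $x^2=v/(8e^2n\vartheta)$ and using $\binom nv\ge(n/v)^v$, we obtain
$$\chi^2\le\sum_{v\ge2}(8e^3\vartheta)^v\le4\cdot10^{-4}.$$
Total variation distance is at most $\frac12\sqrt{\chi^2}$. ∎

### 5.3 Proof of Lemmas 4.1–4.3 and Theorem 4.4

**Proof of Lemma 4.1.** We always have $\mathcal M\le Kb$, so events of probability $O(1/N)$ may be ignored. Note that $\alpha\le\min\{1/2,1/d\}$ and $|\lambda_{ij}-\lambda_{lj}|\le e^{\lambda^*}|w_{ij}-w_{lj}|$. On $\mathcal H_\kappa$, condition (7) and Lemma 5.4 with $r=2$ give

$$\mathcal M\lesssim\frac1N\sum_i\sum_{l\in\mathcal P(i)}\|w_i-w_l\|_{J,2}^q+N^{-q/d}+N^{-1}. \tag{15}$$

*Search version on $\mathcal H_\kappa$.* The right side of (10) is at most $4N$ at $t=N^{-\alpha}$, and at most $4$ at $t=1$. By (9), for any $\Lambda\in\mathcal H$,

$$\frac1N\sum_G\omega_G^r\lesssim N^{-r\alpha}+N^{-1},\qquad r\in\{2,q\}. \tag{16}$$

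For $i,l\in G$ we have $\|w_i-w_l\|_{J,2}\le\omega_G$. So (15) gives $\mathcal M\lesssim N^{-\beta}$.

*Search version on $\mathcal H$.* Let $t_*=N^{-(1-\alpha)/d}$, so that $t_*^2\le N^{-\alpha}$. The right side of (11) is at most $KN^{2-2\alpha}t_*^{-2}$ at $t=t_*$, and at most $KN$ at $t=1$.

For strips with $\omega_{Gj}>4bt_*$, apply (9). For the others, use $\omega_{Gj}^q\le(4bt_*)^{q-2}\omega_{Gj}^2$ and (16) with $r=2$. Together these give
$$\frac1{N^2}\sum_{G,j}\omega_{Gj}^q\lesssim N^{-2\alpha}t_*^{q-2}+N^{-1}\le2N^{-\beta_0}.$$
Since $\beta_0\le q/d$, Lemma 5.4 with $r=q$ yields $\mathcal M\lesssim N^{-\beta_0}$.

*Flow version.* By Hoeffding's inequality, with probability $1-O(1/N)$, every $S_{il}$ with $i\ne l$ is within $\zeta=K\sqrt{\log N/N}$ of its mean.

The linear relaxation of the flow problem has integral optima. Its dual minimizes
$$b\sum_i(a_i+a_i')+\sum_{i\ne l}(S_{il}-a_i-a_l')_+.$$
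This function is convex and unchanged by exchanging $a$ and $a'$, so it has a minimizer with $a=a'$. By complementary slackness, $S_{il}\ge a_i+a_l$ when $l\in\mathcal P(i)$, and $S_{il}\le a_i+a_l$ for the other $l\ne i$. With $r_i=\|w_i\|_{J,2}^2-2a_i$, it follows that

$$\begin{aligned}\|w_i-w_l\|_{J,2}^2&\le r_i+r_l+2\zeta&&\text{if }l\in\mathcal P(i),\\ \|w_i-w_l\|_{J,2}^2&\ge r_i+r_l-2\zeta&&\text{if }l\notin\mathcal P(i),\ l\ne i.\end{aligned}$$

Among any $b+2$ stores, one is not a peer of another. By the second inequality, each cube of scale $t$ therefore contains the features of at most $b+1$ stores with $r_i>L^2t^2/2+\zeta$. By the first, at most $2b(b+1)t^{-d}$ peer pairs have $\|w_i-w_l\|_{J,2}^2>L^2t^2+4\zeta$.

Apply (9) to the numbers $(\|w_i-w_l\|_{J,2}^2-4\zeta)_+^{1/2}$, with $t_*=N^{-1/d}$. Then (15) gives
$$\mathcal M\lesssim\zeta^{q/2}+N^{-q/d}+N^{-1}\lesssim N^{-\beta_1}.\qquad∎$$

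**Proof of Lemma 4.2.** Condition on the split and on the data in $J$, and let $j\in J^c$. Put $\Delta_{ij}=\max_{l\in\mathcal P(i)}|\lambda_{lj}-\lambda_{ij}|$. Let $\bar Z$ be the average that defines $\mu$. Then
$$|\mu-\lambda_{ij}|\le e^{\lambda^*}\big(\Delta_{ij}+|\bar Z-\mathbb E\bar Z|\big).$$
By Hoeffding's inequality and the choice of $M$,
$$\mathbb E|\mu-\lambda_{ij}|^M\le K(\Delta_{ij}^M+b^{-M/2})\le K(\Delta_{ij}^q+N^{-1}).$$
The value $\mu$ is independent of the sales passed to $U$, and the factor $p^{-(qM+1)}$ compensates exactly for missing sales. Lemma 5.3 thus gives
$$|\mathbb E\hat u_{ij}-u_{ij}(\lambda_{ij})|\le K(\Delta_{ij}^q+N^{-1}).$$
So this half contributes a bias of at most $K(\mathcal M+N^{-1})$ to $\hat\Psi$.

Each $\hat u_{ij}$ is bounded by $K$ and shares data with at most $Kb^2$ others. This half therefore contributes a variance of at most $Kb^2/(NT)$. Take expectations and add the symmetric bound for the other half. ∎

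**Proof of Lemma 4.3.** We may assume $p=1$, since an estimator can discard observations itself. For $\lambda,\lambda'$ near $\lambda^\circ$, we have $\chi^2(P_\lambda\|P_{\lambda'})\le K(\lambda-\lambda')^2$.

The constant matrices $\lambda^\circ$ and $\lambda^\circ+c/N$ are regular. For small $c$, their laws of sales are within total variation distance $1/2$. This gives $\mathrm{Err}(\mathcal H_\kappa)\ge c'/N$, so we may assume $q\alpha<1$.

*Construction.* For a small constant $c_*>0$, let
$$\varepsilon=c_*N^{-\alpha},\qquad k=\lceil N^{\alpha d}\rceil,\qquad m=\lfloor N/k\rfloor,\qquad n=km\ge N/2.$$
Take $g=g^0$ or $g^1$ from Lemma 5.2, identifying $[q]$ with $\mathbb Z_q$.

Let $z$ and $z'$ assign the first $n$ stores and the first $n$ periods uniformly to $k$ classes of size $m$. Draw $B\in\mathbb Z_q^{k\times k}$ and $\sigma,\sigma'\in\mathbb Z_q^n$ uniformly. All these choices are independent. Set
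$$\lambda_{ij}=g(B_{z_iz_j'}+\sigma_i+\sigma_j')\quad\text{for }i,j\le n,$$
and set $\lambda_{ij}=\lambda^\circ$ elsewhere.

*The matrix is Lipschitz.* A row is determined by its class and shift, so there are at most $qk+1$ types of rows, and likewise of columns. Place the types at points of $[0,1]^d$ that are at least $cN^{-\alpha}$ apart, with $c$ independent of $c_*$. Any two entries differ by at most $(q+1)\varepsilon$. For small $c_*$, the entries thus define an $L$-Lipschitz function on a finite subset of $[0,1]^{2d}$. Extend it with the same constant and clip it to $[0,\lambda^*]$.

*The matrix is regular with probability $1-o(1)$.* Consider two stores in different classes. Their symbols differ on each period class independently, with probability $1-1/q\ge1/2$. Except with probability $N^2e^{-k/8}$, every such pair differs in at least $n/4$ periods. Any other two rows are equal, or differ in all of the first $n$ periods.

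Distinct values differ by at least $\varepsilon/2$. So every nonzero difference $v$ of rows has $\|v\|_2\ge\varepsilon/\sqrt{32R}$ and $\|v\|_q\le(q+1)\varepsilon$. This gives (7).

*The two choices of $g$ cannot be distinguished.* If $d\ge4$, then $m=1$ and the symbols are independent and uniform. By Lemma 5.2, the two laws of sales are then identical.

Suppose $d\le3$. Then $nm^2\varepsilon^4\le c_*^4$, and in particular $m\varepsilon^2\le1$. Condition on $z$ and $\sigma$. Apply Lemma 5.6 with periods as items, the $\ell=k$ store classes as coordinates, and
$$V_{a,s}=\bigotimes_{i:z_i=a}P_{g(s+\sigma_i)}.$$
Here $\gamma\le(1+K\varepsilon^2)^m-1\le K'm\varepsilon^2$. So $\vartheta\le Knm^2\varepsilon^4\le10^{-4}$ for small $c_*$. At a cost of $1/100$ in total variation, we may therefore replace the symbols by $B'_{z_ij}+\sigma_i$, with $B'\in\mathbb Z_q^{k\times n}$ uniform.

Now remove the conditioning. Apply Lemma 5.6 again, with stores as items, $\ell=n$ and $V_{j,s}=P_{g(s)}$. This time $\vartheta\le Knm\varepsilon^4\le10^{-4}$. At a further cost of $1/100$, the sales in the $n\times n$ corner become independent with law $q^{-1}\sum_aP_{g(a)}$. That law is the same for $g^0$ and $g^1$. The two laws of sales are thus within total variation distance $4/100$.

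*The two averages are separated.* By Lemma 5.2, the means of $\bar\lambda$ under the two priors differ by some $G\ge c\varepsilon^q$. The shifts make the corner entries pairwise independent. Under either prior, $\bar\lambda$ therefore has standard deviation at most $K\varepsilon/N=o(G)$.

Given any estimator, guess the prior whose mean is nearer to it. Under one of the priors, the guess is wrong with probability at least $0.48$. Under that prior, with probability at least $0.48-o(1)$, the matrix is regular and $|\hat\lambda-\bar\lambda|\ge G/4$. Hence some $\Lambda\in\mathcal H_\kappa$ has $\mathbb E|\hat\lambda-\bar\lambda|\ge G/10\ge cN^{-q\alpha}$. ∎

**Proof of Theorem 4.4.** The lower bounds follow from Lemma 4.3 and $\mathcal H_\kappa\subseteq\mathcal H$. Lemmas 4.1 and 4.2 give the upper bounds up to a factor $KN^{K_0\tau}$, and $\tau$ may be arbitrarily small.

It remains to compare the exponents. Since $1/(d+1)\le\alpha\le1/d$,
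$$0\le\beta-\beta_0\le(C-1)\frac{(d+1)\alpha-1}d\le\frac{C-1}{d^2}.$$
If $C\ge d$, the second term in (2) is at least $1+((d+1)\alpha-1)/d\ge1$. If $d\ge4$, then $\alpha=1/d\le1/4$, so $\beta_1=\beta$. If $d\le3$ and $C\ge3$, both exponents equal $1$. ∎

## 6 DISCUSSION

For Poisson demand in the Lipschitz latent variable model, the stock level governs the exponent at which average demand can be learned. About one unit per latent dimension is necessary and sufficient to match the exponent of uncensored data.

We have not determined the exact exponent without condition (7) when $2\le C\le d-1$. The difficulty is that two stores may agree on average and yet differ sharply in a few periods that are too noisy to locate. This is also why the critical stock over all of $\mathcal H$ is known only to within one unit when $d\ge4$.

The search version takes exponential time. We use it for the full class $\mathcal H$, and over $\mathcal H_\kappa$ for the six pairs with $C\le2$ and $d\le3$.

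The results are asymptotic. We have not tracked how the constants grow with $\lambda^*$, $C$, $1/p$ and $1/\tau$, and we make no claim about performance on small panels. The gain from each unit of stock also relies on knowing the demand family. Vanishing $p$, very unequal $N$ and $T$, and unknown overdispersion are not covered.
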